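# Segregated Decision Rules and their Optimal Breakpoints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask where the breakpoints of a segregated linear decision rule should be placed, and whether adding more of them eventually stops helping. For linear models with a polytopic support and mean information, we construct a set of breakpoints from the support alone, which we call its closure. A segregation matches the best additively separable rule in every problem if and only if it contains the closure. For the budget set in $N$ dimensions with budget $p/q\in[2,N-2]$ in lowest terms, the closure is the grid of spacing $1/q$. Next, under strict feasibility and boundedness assumptions, we show that $L$ equal pieces come within $O(1/L)$ of the best separable rule. Finally, we consider supports other than simplices that are cut from the nonnegative orthant by generic positive rational budget constraints, in dimension at least three. On each of them, the exponent of this rate cannot be improved even by optimally placed breakpoints, and it is undecidable whether a two-stage robust linear program has an optimal segregation at all.

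## 1 Introduction

Adjustable robust optimization is usually made tractable by restricting how recourse decisions depend on the uncertainties. Ben-Tal et al. [2] proposed linear decision rules (LDRs) for this purpose. Chen et al. [5] and Chen and Zhang [6] gained flexibility by splitting each uncertainty into its positive and negative parts. Goh and Sim [9] allowed each uncertainty to be split at any finite number of points. Their segregated linear decision rule (SLDR) is a sum of piecewise-linear functions of one uncertainty each, with breakpoints chosen by the modeler.

Later work has mostly concerned how to optimize such a rule once the breakpoints are given. Georghiou et al. [8] described the convex hull of the segregated support for boxes, and showed that the general problem is NP-hard. Thomä et al. [20] proved that the usual outer approximation of this hull gains nothing over LDRs in robust problems, and strengthened it with cuts. Han and Nohadani [10] derived liftings from the uncertainty set and the problem coefficients. Rahal et al. [18] compared allocations of breakpoints across the stages of stochastic programs, and noted that their optimal choice is open.

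A second body of work compares a given class of rules with the fully adaptive optimum. Bertsimas and Goyal [3] showed that LDRs are optimal for two-stage problems on simplices, and Leclère [14] recently characterized when they are optimal for every right-hand side. Qi and Yang [17] gave an a posteriori exactness test for a fixed lifting. Ben-Tal et al. [1] and Thomä et al. [21] proved approximation ratios for particular piecewise-linear rules.

We study a different question: *is there a segregation that no other segregation can improve upon?* Its answer determines how much can be gained by tuning breakpoints, or by replacing piecewise-linear terms with any other functions of one variable. To our knowledge, earlier work neither characterizes such segregations nor bounds from below the error of freely placed breakpoints. Our contributions are the following.

1. For models with a polytopic support and mean information, we characterize the segregations that match the best separable rule in every problem. They are those containing the *closure* of the support (Theorem 1). For the budget set of Bertsimas and Sim [4] with an integer budget, the single breakpoint at zero used in [5, 6] is therefore optimal among all separable rules. A budget $p/q\in[2,N-2]$ in lowest terms requires exactly $2q$ pieces in the worst case.

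2. Under strict feasibility and boundedness assumptions, $L$ equal pieces lose $O(1/L)$ against the best separable rule (Theorem 2). On a class of supports that we call *twisted*, no larger exponent is valid, even if the breakpoints are optimized for each problem (Theorem 3). In dimension at least three, generic positive rational budget constraints define either a simplex or a twisted support.

3. On every fixed twisted support, it is undecidable whether a two-stage robust linear program has an optimal segregation. When it has one, the number of pieces needed admits no computable bound (Theorem 4). This occurs on a three-dimensional support with six vertices, where the unrestricted problem is a linear program with six scenarios.

Several ingredients have precedents. The interpolation step in Theorem 1 extends the argument of [3], and the property behind it is a non-uniform version of box-integrality [7]. Transporting a function of one variable along the boundary of a convex set goes back at least to John [12]. Digit encodings of machines are standard [13], and Jeż and Okhotin [11] showed that equations over sets of numbers can compute by addition. Poss et al. [16] proved undecidability for robust problems with integer variables and decision-dependent uncertainty. We use neither feature.

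Section 2 states the model, and Section 3 constructs the closure. Section 4 treats uniform refinement, Section 5 treats twisted supports, and Section 6 concludes. The proofs are collected in Appendices A, B and C.

**Notations** Random variables carry a tilde, and vectors and matrices are in boldface. We write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$. The vector of ones is $\boldsymbol e$, and the $i$th unit vector is $\boldsymbol e^i$. The distance from $t$ to a set $S$ is $\operatorname{dist}(t,S)$. Piecewise-linear functions are continuous and have finitely many pieces. A set in $\Re^N_+$ is down-monotone if it contains the box $[\boldsymbol 0,\boldsymbol z]$ whenever it contains $\boldsymbol z$.

## 2 Linear Optimization with Segregated Rules

### 2.1 Model of Uncertainty

The support $\mathcal W\subset\Re^N$ is a full-dimensional polytope, and the interval $\mathcal W_i$ is its projection on coordinate $i$. The mean lies in a convex set $\hat{\mathcal W}$ that contains an interior point $\bar{\boldsymbol z}$ of $\mathcal W$. The family of distributions is
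$$\mathbb F=\{\mathbb P:\ \mathbb P(\tilde{\boldsymbol z}\in\mathcal W)=1,\ \mathrm E_{\mathbb P}(\tilde{\boldsymbol z})\in\hat{\mathcal W}\}.$$
Every point of $\mathcal W$ is an atom of some member of $\mathbb F$. Hence a constraint holds almost surely for all members exactly when it holds throughout $\mathcal W$.

### 2.2 General Model

We write the model of [9] in inequality form:
$$\begin{array}{rll}
\min\limits_{\boldsymbol x,\boldsymbol y(\cdot)} & \boldsymbol c^{0\prime}\boldsymbol x+\sup\limits_{\mathbb P\in\mathbb F}\mathrm E_{\mathbb P}\big(\boldsymbol d^{0\prime}\boldsymbol y(\tilde{\boldsymbol z})\big)\\
\text{s.t.} & \boldsymbol c^{l\prime}\boldsymbol x+\sup\limits_{\mathbb P\in\mathbb F}\mathrm E_{\mathbb P}\big(\boldsymbol d^{l\prime}\boldsymbol y(\tilde{\boldsymbol z})\big)\le b_l & \forall l\in[M]\\
& \boldsymbol T(\boldsymbol z)\boldsymbol x+\boldsymbol U\boldsymbol y(\boldsymbol z)\ge\boldsymbol v(\boldsymbol z) & \forall\boldsymbol z\in\mathcal W\\
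& y_k\text{ depends only on }(z_i)_{i\in I_k} & \forall k.
\end{array}\tag{2.1}$$
Here $\boldsymbol T(\cdot)$ and $\boldsymbol v(\cdot)$ are affine, and the information sets $I_k\subseteq[N]$ are arbitrary. We call the constraints indexed by $\boldsymbol z$ the *robust constraints*. A problem is *two-stage* if every $I_k$ equals $[N]$.

### 2.3 Segregated and Separable Rules

A rule is *separable* if
$$y_k(\boldsymbol z)=y_k^0+\sum_{i\in I_k}f_{ki}(z_i)$$
for bounded Borel functions $f_{ki}$ on $\mathcal W_i$. Let $Z_{SEP}$ be the optimal value of (2.1) over separable rules.

A *segregation* is a family $G=(G_1,\dots,G_N)$ of finite sets $G_i\subset\mathcal W_i$, each containing the endpoints of $\mathcal W_i$. It divides $\prod_i\mathcal W_i$ into boxes, called *cells*. An SLDR on $G$ is a separable rule in which each $f_{ki}$ is continuous, and affine between consecutive points of $G_i$. Let $Z(G)$ be the optimal value over these rules. This is the exact segregated problem (4.7) of [9], so our lower bounds also apply to its conservative approximations.

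If the breakpoints may be tailored to the problem, the best value with $L$ pieces is
$$Z_L=\inf\{Z(G):\ |G_i|\le L+1\ \ \forall i\}\ \ge\ Z_{SEP}.$$
A segregation is *optimal* for a problem if it minimizes $Z(G)$ over all segregations. It is *lossless* for $\mathcal W$ if $Z(G)=Z_{SEP}$ in every problem with support $\mathcal W$. The benchmark throughout is $Z_{SEP}$, which may exceed the fully adaptive optimum.

## 3 Breakpoints Determined by the Support

### 3.1 The Closure of a Polytope

Let $H=(H_1,\dots,H_N)$ be any family of sets $H_i\subseteq\mathcal W_i$. A *section through $H$* is a polytope
$$\{\boldsymbol z\in\mathcal W:\ z_i=t_i\ \ \forall i\in S\},\qquad S\subseteq[N],\quad t_i\in H_i.$$
The choice $S=\emptyset$ gives $\mathcal W$ itself. We call $H$ *saturated* if every vertex of every section through $H$ lies in $\prod_iH_i$.

Let $\mathcal C^0$ be the family of empty sets. Let $\mathcal C^{r+1}_i$ collect the $i$th coordinates of all vertices of all sections through $\mathcal C^r$. These sets are finite and increase with $r$. The *closure* $\mathcal C$ of $\mathcal W$ is given by $\mathcal C_i=\bigcup_r\mathcal C_i^r$. It is the smallest saturated family.

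**Theorem 1** *A segregation is lossless for $\mathcal W$ if and only if it contains $\mathcal C$. More precisely:*

*(a) If $\mathcal C$ is finite and $G\supseteq\mathcal C$, then $Z(G)=Z_{SEP}$ in every problem (2.1).*

*(b) For every finite $H\subseteq\mathcal C$, there is a problem (2.1) without expectation terms that has a feasible SLDR, but in which $Z(G)=+\infty$ unless $G\supseteq H$.*

**Proof :** See Appendices A.1 and A.2.

**Remark 1:** Tailoring the breakpoints to the problem does not reduce their number in the worst case. The equality $Z_L=Z_{SEP}$ holds in every problem if and only if $L\ge\max_i|\mathcal C_i|-1$.

**Remark 2:** In general, the problem in (b) uses singleton information sets. Call $\mathcal W$ *axial* if each $\mathcal W_i$ has an endpoint $o_i$ with the following property: for each $h\ne i$, the face $\{\boldsymbol z\in\mathcal W:z_i=o_i\}$ contains a segment parallel to $\boldsymbol e^h$ that projects onto $\mathcal W_h$. Every down-monotone polytope is axial. Appendix A.2 shows that for axial supports the problem in (b) can be taken to be two-stage.

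**Remark 3:** By (A.2), part (a) remains true when the worst-case expectations are taken of convex functions of $\boldsymbol y$. It therefore also identifies optimal breakpoints for the SLDR underlying the convex bi-deflected model of [9, Section 6.2], when its worst-case expectations over $\mathbb F$ are evaluated exactly.

### 3.2 Example: The Budget Set

For $\Gamma\ge1$, let $\mathcal W_\Gamma=\{\boldsymbol z:\|\boldsymbol z\|_\infty\le1,\ \|\boldsymbol z\|_1\le\Gamma\}$. When $\Gamma\ge2$ this set is axial, with $o_i=1$.

**Proposition 1** *The closure of $\mathcal W_\Gamma$ satisfies $\mathcal C_i\subseteq[-1,1]\cap(\mathbb Z+\Gamma\mathbb Z)$, with equality if $2\le\Gamma\le N-2$.*

**Proof :** See Appendix A.3.

Take $N\ge5$. If $\Gamma=2$, two pieces per coordinate are lossless. If $\Gamma=2.1$, twenty pieces are lossless, and some two-stage problem needs all twenty. If $\Gamma=\sqrt5$, no segregation is lossless. The grid suggested in [20] for efficient cut separation consists here of the coordinates of the vertices. For $2\le\Gamma\le N-2$, it is lossless exactly when $2\Gamma$ is an integer.

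**Remark :** Let $\Gamma=p/q\le N$, and let $\hat{\mathcal W}$ be a polyhedron. The points of $\mathcal W_\Gamma\cap q^{-1}\mathbb Z^N$ correspond to the paths of an acyclic network with $O(N^2q^2)$ arcs, whose nodes record the current coordinate and the budget spent. By (A.1), the convex hull of the segregated support is a linear image of the flow polytope of this network. The attainable segregated means are the points of this hull that map back into $\hat{\mathcal W}$. Hence the usual robust counterpart computes $Z_{SEP}$ by a linear program of size polynomial in $q$ and the size of the data.

### 3.3 Other Supports with a Finite Closure

**Proposition 2**

*(a) LDRs attain $Z_{SEP}$ in every problem with support $\mathcal W$ if and only if every vertex of $\mathcal W$ is a corner of $\prod_i\mathcal W_i$.*

*(b) If $\mathcal W=\{\boldsymbol z:\boldsymbol A\boldsymbol z\le\boldsymbol b\}$ with $\boldsymbol A$ totally unimodular and $q\boldsymbol b$ integral, then $\mathcal C_i\subseteq q^{-1}\mathbb Z$.*

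*(c) The closure of a down-monotone polygon consists of the coordinates of its vertices.*

**Proof :** See Appendix A.4.

**Remark :** Part (b) covers nested unit-weight budgets on nonnegative uncertainties, and bounds on cumulative sums, when the bounds are rational. After rescaling the coordinates, it also covers a box cut by one weighted budget with rational data.

## 4 Convergence under Uniform Refinement

Let $G^L$ divide each $\mathcal W_i$ into $L$ equal pieces. Let $w_i$ be the length of $\mathcal W_i$, and choose $\rho>0$ such that $\bar{\boldsymbol z}+\rho\prod_i[-w_i,w_i]\subseteq\mathcal W$. Define
$$D_0=\sup\big\|(\boldsymbol T(\boldsymbol z)-\boldsymbol T(\bar{\boldsymbol z}))\boldsymbol x-\boldsymbol v(\boldsymbol z)+\boldsymbol v(\bar{\boldsymbol z})\big\|_\infty,$$
where the supremum is over $\boldsymbol z\in\mathcal W$ and feasible $\boldsymbol x$. It is finite if $\boldsymbol T$ is constant or the feasible $\boldsymbol x$ are bounded.

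**Theorem 2** *Suppose that $D_0$ and $Z_{SEP}$ are finite. Suppose also that some feasible LDR solution, of value $Z^\circ$, has slack at least $s_0>0$ in every robust constraint. Then*
$$0\le Z(G^L)-Z_{SEP}\le\frac{D_0\,(Z^\circ-Z_{SEP})}{s_0\,\rho\,L}.$$

**Proof :** See Appendix A.5.

**Remark :** No continuity of the separable rules is assumed. Linear interpolation of a smooth function has error $O(1/L^2)$, so one might expect well-placed breakpoints to improve the exponent. The next section shows that in general they cannot.

## 5 Twisted Supports

### 5.1 Definition and Genericity

Consider a support $\mathcal W=\{\boldsymbol z\ge\boldsymbol 0:\boldsymbol A\boldsymbol z\le\boldsymbol e\}$, where $N\ge3$ and $\boldsymbol A$ is a nonnegative rational matrix with no zero column. We call it *twisted* if the following hold after renumbering the coordinates.

- For $i\in[3]$, column $i$ has a unique largest entry, say in row $r(i)$.
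- The numbers $a_{ij}=A_{r(i),j}$, for $i,j\in[3]$, are positive and satisfy
$$\lambda\triangleq\frac{a_{12}\,a_{23}\,a_{31}}{a_{13}\,a_{21}\,a_{32}}\ne1.\tag{5.1}$$

Exchanging two of the three coordinates inverts $\lambda$, so we assume that $\lambda<1$.

**Proposition 3** *Let $N\ge3$, and fix the number of rows. For every positive rational $\boldsymbol A$ outside a finite union of algebraic hypersurfaces, $\mathcal W$ is either a simplex or twisted.*

**Proof :** See Appendix B.1.

### 5.2 Example: Two Budgets on Three Uncertainties

The support
$$\{\boldsymbol z\in\Re^3_+:\ 3z_1+3z_2+3z_3\le1,\ \ 4z_1+z_2+2z_3\le1\}\tag{5.2}$$
is twisted, with $\lambda=1/2$. It has six vertices. By Proposition 2, a down-monotone support with only two uncertainties, or only one rational budget, has a finite closure. Thus (5.2) has the fewest uncertainties and the fewest budgets for which the results below can hold.

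### 5.3 Systems of Functional Inequalities

Our lower bounds use only *violation problems*. These are two-stage problems with rational data of the form
$$\min\{\epsilon\ge0:\ \boldsymbol T\boldsymbol x+\boldsymbol U\boldsymbol y(\boldsymbol z)+\epsilon\boldsymbol e\ge\boldsymbol v(\boldsymbol z)\ \ \forall\boldsymbol z\in\mathcal W\}.\tag{5.3}$$
They satisfy the assumptions of Theorem 2. With unrestricted recourse, (5.3) is a linear program with one scenario for each vertex of $\mathcal W$.

Let $\Delta=\{(s,t)\ge0:s+t\le1\}$. A *system* for an unknown function $\boldsymbol f:[0,1]\to\Re^m$ is a finite list of inequalities of the forms
$$R\big(s,t,\boldsymbol f(s),\boldsymbol f(t),\boldsymbol f(s+t),\boldsymbol f(\lambda t)\big)\ge0\quad\forall(s,t)\in\Delta,\tag{5.4}$$
$$R\big(\boldsymbol f(1)\big)\ge0,\tag{5.5}$$
where each $R$ is affine with rational coefficients. An *$\eta$-solution* violates no inequality by more than $\eta$. We call $\boldsymbol f$ 1-Lipschitz if each of its components is.

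**Proposition 4** *Let $\mathcal W$ be twisted. From any system one can compute a violation problem on $\mathcal W$ with the following properties.*

*(a) If the system has a 1-Lipschitz solution, then $Z_{SEP}=0$. If this solution is piecewise-linear, then $Z(G)=0$ for some $G$.*

*(b) Every feasible SLDR with value $\epsilon$ and at most $L$ pieces per coordinate yields a piecewise-linear $C\epsilon$-solution with at most $L$ pieces. The constant $C$ depends only on the system and $\mathcal W$.*

**Proof :** See Appendix B.2.

**Remark :** We may also use the terms $f_j(\psi(t))$ in (5.4) and $f_j(\psi(1))$ in (5.5), where $\psi$ is any composition of $t\mapsto\lambda t$ and $t\mapsto1-t$. To do so, we repeatedly add an unknown $u$ subject to
$$u(t)=f_j(\lambda t)\qquad\text{or}\qquad|u(s)-f_j(t)|\le1-s-t.$$
The second condition forces $u(s)=f_j(1-s)$, and this choice satisfies it when $f_j$ is 1-Lipschitz. Both steps preserve the Lipschitz bound and piecewise linearity, and change only the constant $C$.

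### 5.4 Slow Convergence with Optimal Breakpoints

**Theorem 3** *Let $\mathcal W$ be twisted, and let $\theta>1$. There are a violation problem on $\mathcal W$ and a constant $c>0$ such that*
$$Z_L-Z_{SEP}\ge c\,L^{-\theta}\qquad\forall L\ge1.$$

**Proof :** See Appendix B.3.

**Remark :** This problem has no optimal segregation, so the closure of a twisted support is infinite. Its constraints force a self-similar rule, with kinks at every scale.

### 5.5 Existence of an Optimal Segregation

A two-counter machine has finitely many states and two nonnegative integer counters, both initially zero. In each non-halting state $q$, it executes one of two instructions on a counter $c\in\{0,1\}$:

- increment $c$ and go to $q'$;
- if $c$ is zero go to $q''$, and otherwise decrement $c$ and go to $q'$.

It is undecidable whether such a machine halts [15].

**Theorem 4** *Fix a twisted support $\mathcal W$. From any two-counter machine one can compute a violation problem on $\mathcal W$, with $Z_{SEP}=0$, such that:*

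*(a) if the counters stay bounded, then $Z(G)=0$ for some $G$;*

*(b) if a counter reaches the value $n$, then $Z_L>0$ for all $L<n$.*

*Consequently, it is undecidable whether a violation problem on $\mathcal W$ has an optimal segregation. Among the problems that have one, no computable function of the data bounds the number of pieces needed.*

**Proof :** See Appendix C.

**Remark :** The problems in Theorems 1(b), 3 and 4 contain no expectations. Their values $Z(G)$ are therefore unchanged if covariance or directional deviation information is added as in [9], provided that some remaining distribution has support equal to $\mathcal W$.

## 6 Conclusions

With a polytopic support and mean information, the breakpoints that serve every problem are determined by the support. For totally unimodular supports with rational bounds, and for the budget set with a rational budget, a known finite grid cannot be improved upon by any separable rule. On twisted supports, refinement converges under the assumptions of Theorem 2, but no algorithm can tell whether it ever stops helping.

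We do not know whether every support with an infinite closure admits a single problem with no optimal segregation. Our positive results, Theorems 1(a) and 2, also leave open the case of covariance information, since the rounding used in their proofs changes second moments.

## Appendix A Proofs for the Closure and for Uniform Refinement

### A.1 Proof of Theorem 1(a)

Refinement cannot increase $Z(G)$, so it suffices to treat a saturated segregation $G$.

Let $B$ be a cell and $\boldsymbol u$ a vertex of $\mathcal W\cap B$. Put $S=\{i:u_i\in G_i\}$. Then $\boldsymbol u$ is a vertex of the section $\{\boldsymbol z\in\mathcal W:z_i=u_i\ \forall i\in S\}$. Otherwise it would be the midpoint of a segment in this section. A short such segment lies in $B$, because the coordinates of $\boldsymbol u$ outside $S$ are strictly between the bounds of $B$. By saturation, $\boldsymbol u\in\prod_iG_i$.

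Thus every $\boldsymbol z\in\mathcal W$ is a convex combination
$$\boldsymbol z=\sum_{\boldsymbol u}\alpha_{\boldsymbol u}(\boldsymbol z)\,\boldsymbol u\tag{A.1}$$
of points of $\mathcal W\cap\prod_iG_i$ that lie in one cell containing $\boldsymbol z$. Triangulating the polytopes $\mathcal W\cap B$ without new vertices gives measurable weights.

Let $(\boldsymbol x,\boldsymbol y)$ be feasible and separable. Interpolate each $f_{ki}$ linearly at $G_i$ to obtain an SLDR $\bar{\boldsymbol y}$ with the same information sets. It is affine on each cell and agrees with $\boldsymbol y$ at the grid points, so
$$\bar{\boldsymbol y}(\boldsymbol z)=\sum_{\boldsymbol u}\alpha_{\boldsymbol u}(\boldsymbol z)\,\boldsymbol y(\boldsymbol u).$$
For fixed $\boldsymbol x$, the robust constraints are affine in $(\boldsymbol z,\boldsymbol y)$. Hence $(\boldsymbol x,\bar{\boldsymbol y})$ satisfies them.

Given $\mathbb P\in\mathbb F$, let $\mathbb Q$ place mass $\mathrm E_{\mathbb P}(\alpha_{\boldsymbol u}(\tilde{\boldsymbol z}))$ at $\boldsymbol u$. By (A.1), $\mathbb Q$ has the same mean as $\mathbb P$, so $\mathbb Q\in\mathbb F$. For every convex $\phi$, Jensen's inequality gives
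$$\mathrm E_{\mathbb P}\big(\phi(\bar{\boldsymbol y}(\tilde{\boldsymbol z}))\big)\le\mathrm E_{\mathbb Q}\big(\phi(\boldsymbol y(\tilde{\boldsymbol z}))\big).\tag{A.2}$$
No worst-case expectation in (2.1) increases, and therefore $Z(G)\le Z_{SEP}$. ∎

### A.2 Proof of Theorem 1(b)

Choose $r$ with $H\subseteq\mathcal C^r$. For $\tau\in\mathcal C^r_i$, define the rank of $(i,\tau)$ as the first stage at which it appears. There is a vertex $\boldsymbol u$ of a section, with fixed coordinates $S$, such that $u_i=\tau$ and every $(h,u_h)$ with $h\in S$ has smaller rank.

Let $\ell(\boldsymbol z)$ be the sum of the slacks of those inequalities defining $\mathcal W$ that are tight at $\boldsymbol u$. Their normals, together with $\{\boldsymbol e^h\}_{h\in S}$, span $\Re^N$. Hence there is a constant $\kappa$ such that
$$|z_i-\tau|\le\kappa\Big(\ell(\boldsymbol z)+\sum_{h\in S}|z_h-u_h|\Big)\qquad\forall\boldsymbol z\in\mathcal W.$$
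For each pair $(i,\tau)$, introduce a recourse variable $y_{i,\tau}$ with information set $\{i\}$. Take a zero objective and the linear constraints
$$\pm(z_i-\tau)\le y_{i,\tau}(\boldsymbol z)\le\kappa\Big(\ell(\boldsymbol z)+\sum_{h\in S}y_{h,u_h}(\boldsymbol z)\Big)\qquad\forall\boldsymbol z\in\mathcal W.\tag{A.3}$$
The SLDR $y_{i,\tau}=|z_i-\tau|$ is feasible.

Now take any feasible SLDR on $G$. Evaluating (A.3) at $\boldsymbol u$ shows, by induction on the rank, that $y_{i,\tau}$ vanishes when $z_i=\tau$. If $\tau\notin G_i$, then $y_{i,\tau}$ is affine on a neighborhood of $\tau$. It cannot then dominate $|z_i-\tau|$ on both sides of $\tau$. Hence $G\supseteq\mathcal C^r\supseteq H$.

If $\mathcal W$ is axial, give every variable full information and add the constraints
$$\big|y_{i,\tau}(\boldsymbol z)-|o_i-\tau|\big|\le|z_i-o_i|.$$
The right-hand side is affine on $\mathcal W$, and the rule $|z_i-\tau|$ remains feasible. These constraints make $y_{i,\tau}$ constant on the face $z_i=o_i$. For a separable rule, the segments in this face force every summand with index $h\ne i$ to be constant. Thus $y_{i,\tau}$ again depends on $z_i$ alone, and the preceding argument applies. ∎

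### A.3 Proof of Proposition 1

A nonempty section of $\mathcal W_\Gamma$ is a budget set in the free coordinates, with budget $\Gamma'=\Gamma-\sum_{i\in S}|t_i|$. Either it is a cube, or its vertices are the signed permutations of $(1,\dots,1,\Gamma'-\lfloor\Gamma'\rfloor,0,\dots,0)$. Hence the sets $[-1,1]\cap(\mathbb Z+\Gamma\mathbb Z)$ form a saturated family. This proves the inclusion.

Let $2\le\Gamma\le N-2$. By symmetry, the sets $\mathcal C_i$ coincide and are symmetric about zero. They contain $0$ and $1$, which are coordinates of vertices. For $a,b\in\mathcal C_1\cap[0,1]$, the section $z_1=a$, $z_2=b$ has budget $\Gamma-a-b\in[0,N-2]$. The fractional part of this budget therefore lies in $\mathcal C_1$.

So the image of $\mathcal C_1\cap[0,1]$ in $\Re/\mathbb Z$ contains $0$ and is closed under $(a,b)\mapsto\Gamma-a-b$. It contains $\Gamma$, and hence $-\Gamma$. It is closed under addition, because $a+b=\Gamma-(\Gamma-a-b)-0$. It thus contains every integer multiple of $\Gamma$. ∎

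### A.4 Proof of Proposition 2

(a) LDRs are the SLDRs on the family of endpoints. Sections through this family are faces of $\mathcal W$. The family therefore contains $\mathcal C$ exactly when it contains the coordinates of all vertices, and Theorem 1 applies.

(b) Appending rows $\pm\boldsymbol e^{i\prime}$ preserves total unimodularity. A polytope with a totally unimodular matrix and an integral right-hand side has integral vertices [19, Chapter 19]. Hence the sets $\mathcal W_i\cap q^{-1}\mathbb Z$ form a saturated family.

(c) Let $t$ be the first coordinate of a vertex. The section $z_1=t$ joins $(t,0)$ to a vertex of $\mathcal W$, and $0$ is a coordinate of the vertex $\boldsymbol 0$. The same holds for the second coordinate, so the vertex coordinates form a saturated family. ∎

### A.5 Proof of Theorem 2

Put $\delta=1/(1+\rho L)$ and $\Pi(\boldsymbol z)=(1-\delta)\boldsymbol z+\delta\bar{\boldsymbol z}$. If $\boldsymbol u$ is a corner of a cell containing $\boldsymbol z\in\mathcal W$, then
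$$\Pi(\boldsymbol u)=(1-\delta)\boldsymbol z+\delta\big(\bar{\boldsymbol z}+\rho L(\boldsymbol u-\boldsymbol z)\big)\in\mathcal W.$$
Let $(\boldsymbol x,\boldsymbol y)$ be feasible and separable, with value $Z$. Let $\bar{\boldsymbol y}$ be the SLDR on $G^L$ that interpolates the separable rule $\boldsymbol y\circ\Pi$. With the multilinear weights $\alpha_{\boldsymbol u}(\boldsymbol z)$ of the corners, we have
$$\big(\Pi(\boldsymbol z),\bar{\boldsymbol y}(\boldsymbol z)\big)=\sum_{\boldsymbol u}\alpha_{\boldsymbol u}(\boldsymbol z)\big(\Pi(\boldsymbol u),\boldsymbol y(\Pi(\boldsymbol u))\big).$$
Thus $\bar{\boldsymbol y}(\boldsymbol z)$ satisfies the robust constraints of the scenario $\Pi(\boldsymbol z)$. It violates those of the scenario $\boldsymbol z$ by at most $\delta D_0$.

For $\mathbb P\in\mathbb F$, the distribution with mass $\mathrm E_{\mathbb P}(\alpha_{\boldsymbol u}(\tilde{\boldsymbol z}))$ at $\Pi(\boldsymbol u)$ has mean $\Pi(\mathrm E_{\mathbb P}(\tilde{\boldsymbol z}))\in\hat{\mathcal W}$. It belongs to $\mathbb F$, so no worst-case expectation increases.

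Mix $(\boldsymbol x,\bar{\boldsymbol y})$ with the strictly feasible LDR solution, giving the latter the weight
$$\omega=\frac{\delta D_0}{s_0+\delta D_0}\le\frac{D_0}{s_0\rho L}.$$
The result is a feasible SLDR on $G^L$, of value at most $(1-\omega)Z+\omega Z^\circ$. Letting $Z$ decrease to $Z_{SEP}$ completes the proof. ∎

## Appendix B Proofs for Twisted Supports

### B.1 Proof of Proposition 3

Exclude the matrices with two equal entries in a column. Then each column $i$ has a unique maximizing row $r(i)$. If these rows all coincide, that row implies the others, and $\mathcal W$ is a simplex.

Otherwise, renumber so that $r(1),r(2),r(3)$ are not all equal. The numerator and denominator of (5.1) are then different monomials in the entries of $\boldsymbol A$, so their equality defines a hypersurface. Only finitely many choices of rows and columns arise. ∎

### B.2 Proof of Proposition 4

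**Geometry.** Rescale the first three coordinates so that $a_{ii}=1$. This leaves $\lambda$ unchanged. For distinct $i,j\in[3]$, let
$$E_{ij}=\{\boldsymbol z\in\mathcal W:\ z_i+a_{ij}z_j=1,\ z_h=0\ \ \forall h\ne i,j\}.$$
Row $r(i)$ is the only budget that is tight at $\boldsymbol e^i$, so $E_{ij}$ is an edge with endpoint $\boldsymbol e^i$. Define seven affine functions, each nonnegative on $\mathcal W$:
$$\mu_1=a_{32}z_2,\qquad\mu_2=1-z_3,\qquad\mu_3=a_{31}z_1,\qquad\mu_4=\frac{a_{31}}{a_{21}}(1-z_2),$$
$$\mu_5=\frac{a_{31}a_{23}}{a_{21}}z_3,\qquad\mu_6=\frac{a_{31}a_{23}}{a_{21}a_{13}}(1-z_1),\qquad\mu_7=\lambda\mu_1.$$
Each $\mu_k$ depends on one coordinate, denoted $i(k)$. Put
$$(E_1,\dots,E_6)=(E_{32},E_{31},E_{21},E_{23},E_{13},E_{12}).$$
On $E_k$ we have $\mu_k=\mu_{k+1}$, and this common value ranges over an interval $[0,s_k]$ with $s_k>0$. Multiply all seven functions by one constant so that $\min_ks_k=1$. Let $k^*$ attain this minimum, and let $\boldsymbol u^*$ be the endpoint of $E_{k^*}$ at which $\mu_{k^*}=1$.

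Let $F$ be the face on which row $r(3)$ is tight and $z_h=0$ for all $h>3$. On $F$ we have $\mu_2=\mu_3+\mu_1$. Since $F$ is convex and contains $E_1$ and $E_2$, the pair $(\mu_3,\mu_1)$ takes every value in $\Delta$ on $F$.

**Construction.** Extend any candidate $\boldsymbol f$ to $[0,\infty)$ by $\boldsymbol f(s)=\boldsymbol f(1)$ for $s>1$. Then append a component $f_0(s)=(s-1)^+$. For $k\in[7]$, introduce recourse vectors $\boldsymbol y^k$ and here-and-now vectors $\boldsymbol x^k$, with intended values
$$\boldsymbol y^k(\boldsymbol z)=\boldsymbol f(\mu_k(\boldsymbol z)),\qquad\boldsymbol x^k=\boldsymbol f(\mu_k(\boldsymbol 0)).\tag{B.1}$$
Consider the following conditions.

1. $\boldsymbol y^k=\boldsymbol x^k$ on the face $z_{i(k)}=0$, for $k\in[7]$.
2. $\boldsymbol y^k=\boldsymbol y^{k+1}$ on $E_k$, for $k\in[6]$.
3. $y_0^{k^*}=0$ on $E_{k^*}$.
4. $R(\boldsymbol y^{k^*})\ge0$ at $\boldsymbol u^*$, for each inequality (5.5).
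5. $R(\mu_3,\mu_1,\boldsymbol y^3,\boldsymbol y^1,\boldsymbol y^2,\boldsymbol y^7)+\|R\|\,y_0^2\ge0$ on $F$, for each inequality (5.4).

Here $y_0^k$ is the appended component of $\boldsymbol y^k$, and $\|R\|$ is the sum of the absolute coefficients of $R$.

Each condition consists of affine inequalities $\Theta(\boldsymbol z,\boldsymbol x,\boldsymbol y)\ge0$ on some face $F'$. Choose a rational affine function $\ell_{F'}$ that vanishes on $F'$ and dominates $\operatorname{dist}(\cdot,F')$ at the vertices of $\mathcal W$. By convexity, it dominates this distance throughout $\mathcal W$.

From the coefficients, compute a rational $\kappa$ such that each $\Theta$, evaluated along (B.1), is $\kappa$-Lipschitz in $\boldsymbol z$ for every 1-Lipschitz $\boldsymbol f$. The violation problem has the constraints
$$\Theta(\boldsymbol z,\boldsymbol x,\boldsymbol y(\boldsymbol z))+\kappa\,\ell_{F'}(\boldsymbol z)+\epsilon\ge0\qquad\forall\boldsymbol z\in\mathcal W.\tag{B.2}$$

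**Part (a).** Let $\boldsymbol f$ be a 1-Lipschitz solution, and use (B.1). Conditions 1–4 hold directly. For condition 5, write $(s,t)=(\mu_3,\mu_1)$. If $s+t\le1$, the condition is (5.4). Otherwise, replacing $(s,t)$ by $(s,t)/(s+t)\in\Delta$ changes each argument of $R$ by at most $s+t-1$. This equals $y_0^2$, so the condition holds again.

By the choice of $\kappa$, (B.2) holds with $\epsilon=0$. The rule (B.1) is separable, and it is an SLDR if $\boldsymbol f$ is piecewise-linear.

**Part (b).** A feasible SLDR satisfies conditions 1–5 up to $\epsilon$. Fix $k$, write $i=i(k)$, and define $\boldsymbol\varphi^k$ by $\boldsymbol\varphi^k(\mu_k(\boldsymbol z))=\boldsymbol y^k(z_i\boldsymbol e^i)$. Separability gives
$$\boldsymbol y^k(\boldsymbol z)=\boldsymbol\varphi^k(\mu_k(\boldsymbol z))+\sum_{h\ne i}\big(\boldsymbol y^k(z_h\boldsymbol e^h)-\boldsymbol y^k(\boldsymbol 0)\big).$$
All the points in this formula lie in $\mathcal W$. By condition 1, the sum has sup norm at most $2N\epsilon$. By condition 2, $\boldsymbol\varphi^k$ and $\boldsymbol\varphi^{k+1}$ then differ by at most $(4N+1)\epsilon$ on $[0,1]$.

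Let $\boldsymbol f$ be the restriction of $\boldsymbol\varphi^1$ to $[0,1]$. It has at most $L$ pieces, and
$$\|\boldsymbol y^k(\boldsymbol z)-\boldsymbol f(\mu_k(\boldsymbol z))\|_\infty\le(26N+6)\epsilon\qquad\text{whenever }\mu_k(\boldsymbol z)\le1.$$
Condition 3 gives $|f_0|=O(\epsilon)$ on $[0,1]$. Conditions 4 and 5 then give (5.5) and (5.4) up to $O(\epsilon)$. ∎

### B.3 Proof of Theorem 3

Let $\beta\le1/4$ be a power of $\lambda$, and put $n=\lfloor1/\beta\rfloor$. Take $\beta$ so small that $\beta\ge(n-1)^{-\theta}$, which is possible because $\theta>1$. Consider the following system in the unknowns $p$, $f=u_0$ and $u_1,\dots,u_{n-1}$:
$$f(0)=f(\beta)=p(\beta)=0,\qquad f(\beta^2)=\beta^2,$$
$$|u_j(s)-u_{j-1}(s+t)|\le p(t),\qquad u_j(\beta t)=\beta f(t)\qquad\forall j\in[n-1].$$

**A solution.** For $j\in[n-1]$, let $\psi_j(t)=\beta(j+t)$. For a word $\omega$ over $[n-1]$, possibly empty, let $\psi_\omega$ be the corresponding composition and put $J_\omega=\psi_\omega([0,\beta])$. The maps $\psi_j$ send $[0,1]$ to subintervals of $[\beta,1]$ with disjoint interiors. Hence the intervals $J_\omega$ have disjoint interiors.

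Define $f$ on each $J_\omega$ as the distance to its nearer endpoint, and as zero elsewhere on $\Re$. Then $f$ is 1-Lipschitz, and $f(\psi_j(t))=\beta f(t)$ on $[0,1]$. Together with $u_j(s)=f(s+j\beta)$ and $p(t)=|t-\beta|$, it solves the system. Proposition 4(a) gives $Z_{SEP}=0$.

**The lower bound.** Take any piecewise-linear $\eta$-solution with at most $L$ pieces. Setting $t=\beta$ gives $|u_j(s)-u_{j-1}(s+\beta)|\le2\eta$ for $s\le1-\beta$. Consequently,
$$|f(\psi_j(t))-\beta f(t)|\le2n\eta\qquad\forall t\in[0,1].$$
For words of length $k$, iteration yields
$$|f(\psi_\omega(t))-\beta^kf(t)|\le\frac{2n\eta}{1-\beta}\le3n\eta.$$
Let $k\ge0$ be the least integer with $(n-1)^k\ge L$. Since $f$ has at most $L-1$ breakpoints, it is affine on some $J_\omega$ with $\omega$ of length $k$. At the endpoints of this interval, $|f|\le4n\eta$. At its interior point $\psi_\omega(\beta^2)$, we have $f\ge\beta^{k+2}-4n\eta$. Since $(n-1)^{k-1}<L$, it follows that
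$$\eta\ge\frac{\beta^{k+2}}{8n}\ge\frac{\beta^2}{8n}\big((n-1)L\big)^{-\theta}.$$
Proposition 4(b) transfers this bound to $Z_L$. ∎

## Appendix C Proof of Theorem 4

### C.1 Encoding the Counters

By enlarging the state set, we may assume that the state records the parities of both counters. Let $\beta\le1/4$ be a power of $\lambda$, and put
$$\delta_j=(1-\beta)\beta^j\quad(j\in\mathbb Z),\qquad\gamma=\beta^2/3,\qquad K=5/\gamma.$$
Encode a pair of counter values by
$$\langle a_0,a_1\rangle=\sum_{c\in\{0,1\}}\ \sum_{0\le i<a_c}\delta_{2i+c}\ \in[0,1).$$
Incrementing counter $c$ from the value $a$ adds $\delta_{2a+c}$ to the code. Let $P_c=\{\delta_{2i+c}:i\ge0\}$. Every code is generated from $\langle0,0\rangle=0$ by the identities
$$\langle a_1+1,a_0\rangle=1-\beta+\beta\langle a_0,a_1\rangle,\qquad\langle0,a_0\rangle=\beta\langle a_0,0\rangle.\tag{C.1}$$

The *type* of a counter value is $0$ if it is zero, $1$ if it is odd, and $2$ if it is even and positive. An increment changes types by the map $\operatorname{succ}$, where $\operatorname{succ}(0)=\operatorname{succ}(2)=1$ and $\operatorname{succ}(1)=2$. For $\sigma=(\sigma_0,\sigma_1)\in\{0,1,2\}^2$, let $Y_\sigma$ be the set of codes whose counters have types $\sigma$.

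Let $X_q$ be the set of codes with which the run visits state $q$. Let $T_c\subseteq P_c$ be the set of increments that the run applies to counter $c$.

### C.2 Lemma: Incorrect Steps Are Far from Codes

**Lemma 5** *Let $x$ and $x'$ be codes in which counter $c$ has values $a\ne a'$, and let $\tau\in P_c\cup\{0\}$. Unless $a'=a+1$ and $\tau=\delta_{2a+c}$, we have*
$$|x+\tau-x'|\ge\gamma\max\{\tau,\ \delta_{2a+c},\ \delta_{2a'-2+c}\}.$$

**Proof :** Consider two sums $\sum_{j\ge0}d_j\delta_j$ with digits $d_j\in\{0,1,2\}$. If their digits first differ at position $j$, the sums differ by at least
$$\delta_j-2\sum_{i>j}\delta_i\ge\delta_j/3.\tag{C.2}$$
Write $\tau=\delta_{2k+c}$, with $k=\infty$ if $\tau=0$. Put $m=\min\{k,a,a'-1\}$, so that the maximum in the statement is $\delta_{2m+c}$. At position $2i+c$, the digit of $x+\tau$ is $\mathbb 1_{\{i<a\}}+\mathbb 1_{\{i=k\}}$, and the digit of $x'$ is $\mathbb 1_{\{i<a'\}}$. Suppose that these agree for all $0\le i\le m+1$.

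If $m=a'-1$, agreement at $i=a'$ gives $a\le a'$, and hence $a=m$. Agreement at $i=m$ then gives $k=m$. This is the excluded case.

If $m<a'-1$, then $m=\min\{k,a\}$, and $x'$ has digit $1$ at both $i=m$ and $i=m+1$. Agreement at $i=m$ forces $a=k=m$. But then $x+\tau$ has digit $0$ at $i=m+1$, a contradiction.

The digits therefore differ at some position no later than $2m+2+c$, and (C.2) gives the bound. ∎

### C.3 The System

The unknowns are $g_\sigma$, $p_c$, $h_c$ and $f_q$, all constrained to be nonnegative. With $q_0$ the initial state, we impose
$$g_{(0,0)}(0)=p_c(\delta_c)=f_{q_0}(0)=0,\qquad p_c(\beta^2t)\le p_c(t),\tag{C.3}$$
$$g_{(\operatorname{succ}(\sigma_1),\sigma_0)}(1-\beta+\beta t)\le g_\sigma(t),\qquad g_{(0,\sigma_0)}(\beta t)\le g_{(\sigma_0,0)}(t),\tag{C.4}$$
$$h_c(t)+2h_c(\beta t)\ge\beta t.\tag{C.5}$$
Now let state $q$ act on counter $c$. In (C.6) and (C.7), $\sigma$ ranges over the types for which $\sigma_c$ has the parity opposite to the one that $q$ records for $c$. For an increment instruction, we impose
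$$f_{q'}(s+t)+h_c(t)\le K\big(f_q(s)+p_c(t)+g_\sigma(s+t)\big).\tag{C.6}$$
For a test instruction, we impose
$$f_{q'}(s)\le K\big(f_q(s+t)+p_c(t)+g_\sigma(s)\big),\tag{C.7}$$
and also, for every $\sigma$ with $\sigma_c=0$,
$$f_{q''}(t)\le K\big(f_q(t)+g_\sigma(t)\big).\tag{C.8}$$
All these terms are permitted by the remark after Proposition 4. We apply that proposition to this system.

### C.4 Large Counters Force Many Pieces

In an exact solution, (C.1), (C.3) and (C.4) force $g_\sigma=0$ on $Y_\sigma$ and $p_c=0$ on $P_c$. Induction along the run, using (C.6)–(C.8), then gives $f_q=0$ on $X_q$ and $h_c=0$ on $T_c$. Each of these zeros follows from finitely many instances of the inequalities. In an $\eta$-solution, the corresponding value is therefore $O(\eta)$, with a constant independent of the solution.

Suppose that counter $c$ reaches $n$. Then $\delta_{2i+c}\in T_c$ for $0\le i<n$, so $h_c(\delta_{2i+c})=O(\eta)$. By (C.5),
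$$h_c(\delta_{2i+c+1})\ge\delta_{2i+c+1}/2-O(\eta).$$
For all sufficiently small $\eta$, the function $h_c$ is therefore not affine on any of the $n-1$ intervals $[\delta_{2i+c+2},\delta_{2i+c}]$ with $0\le i\le n-2$. It needs at least $n$ pieces. Proposition 4(b) now proves part (b).

### C.5 A Lipschitz Solution

If the counters never exceed some $n$, put $\xi=\gamma\delta_{2n+1}/4$. If they are unbounded, put $\xi=0$. Define
$$f_q=\operatorname{dist}(\cdot,X_q),\qquad h_c=\operatorname{dist}(\cdot,T_c\cup\{0\}),$$
$$p_c=\operatorname{dist}(\cdot,P_c\cup[0,\xi]),\qquad g_\sigma=(\operatorname{dist}(\cdot,Y_\sigma)-\xi)^+,$$
with $f_q=1$ if $X_q$ is empty. These functions are 1-Lipschitz and take values in $[0,1]$. In the bounded case, each is constant or is the distance to a finite union of points and closed intervals, so it is piecewise-linear. We now verify the system.

**Conditions (C.3) and (C.4).** The point conditions are immediate. In each inequality, the affine map on the left is a contraction. It sends the set that defines the right-hand side into the set that defines the left-hand side.

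**Condition (C.5).** Let $u$ and $u'$ be points of $T_c\cup\{0\}$ nearest to $t$ and $\beta t$, respectively. Either $u'\ge u$ or $u'\le\beta^2u$. In both cases,
$$\beta u/2\le|\beta u-u'|\le\beta h_c(t)+h_c(\beta t).$$
Hence $\beta t\le\beta u+\beta h_c(t)\le3\beta h_c(t)+2h_c(\beta t)$, which implies (C.5).

Conditions (C.6)–(C.8) are immediate if $X_q$ is empty, because $K\ge2$. Otherwise it suffices to prove them with $f_q$ on the right replaced by the distance to an arbitrary point of $X_q$.

For (C.6) and (C.7), choose a point of $P_c\cup[0,\xi]$ nearest to $t$. Call it $\tau$ if it lies in $P_c$, and put $\tau=0$ otherwise. Then $|t-\tau|\le p_c(t)+\xi$, and $|t-\tau|=p_c(t)$ if $\tau\ne0$.

**Condition (C.6).** Fix $x\in X_q$, with counter value $a$. Put
$$\delta=\delta_{2a+c},\qquad D=|s-x|+p_c(t)+g_\sigma(s+t).$$
Then $x+\delta\in X_{q'}$ and $\delta\in T_c$. If $\tau=\delta$, each term on the left of (C.6) is at most $D$.

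Otherwise let $\nu=\max\{\tau,\delta\}$. Counter $c$ differs from $a$ in every code of $Y_\sigma$, by parity. Lemma 5 therefore gives
$$\gamma\nu\le\operatorname{dist}(x+\tau,Y_\sigma)\le D+2\xi.$$
Since $4\xi\le\gamma\nu$, we obtain
$$\nu\le2D/\gamma,\qquad\xi\le D/2.\tag{C.9}$$
Now $f_{q'}(s+t)\le|s-x|+|t-\delta|$ and $h_c(t)\le t$. Both bounds are at most $D+\xi+\nu$. Their sum is at most $(3+4/\gamma)D\le KD$.

**Condition (C.7).** Fix $x'\in X_q$, with counter value $a'$. Put
$$\delta=\delta_{2a'-2+c},\qquad D=|s+t-x'|+p_c(t)+g_\sigma(s).$$
If $a'\ge1$, then $x'-\delta\in X_{q'}$. If $a'=0$, then $\delta>1$. Thus $\tau=\delta$ implies $a'\ge1$ and $f_{q'}(s)\le D$.

Otherwise let $\nu=\max\{\tau,\delta\}$. Lemma 5 gives
$$\gamma\nu\le\operatorname{dist}(x'-\tau,Y_\sigma)\le D+2\xi,$$
and (C.9) follows as before. If $a'\ge1$, then $f_{q'}(s)\le|s-x'+\delta|\le D+\xi+\nu$. If $a'=0$, then $f_{q'}(s)\le1\le\nu$. In both cases $f_{q'}(s)\le KD$.

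**Condition (C.8).** Fix $x\in X_q$, and put $D=|t-x|+g_\sigma(t)$. If counter $c$ is zero in $x$, then $x\in X_{q''}$ and $f_{q''}(t)\le D$. Otherwise $x$ differs at position $c$ from every code in $Y_\sigma$. By (C.2),
$$D\ge\delta_1/3-\xi\ge\gamma/2,$$
so $KD\ge1\ge f_{q''}(t)$.

The system thus has a 1-Lipschitz solution, which is piecewise-linear when the counters are bounded. Proposition 4(a) gives $Z_{SEP}=0$ and part (a).

### C.6 The Undecidability Statements

By Theorem 2, $\inf_GZ(G)=0$. Parts (a) and (b) therefore show that an optimal segregation exists if and only if the counters stay bounded.

An algorithm for boundedness would decide halting. An unbounded run does not halt, and a bounded run can be simulated until it halts or repeats a configuration. Hence the existence of an optimal segregation is undecidable.

Finally, by part (b), a computable bound on the number of pieces would give a computable bound on the counters of every bounded run. We could then decide halting by simulating the machine until it halts, repeats a configuration or exceeds this bound. ∎
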